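# Fixed Hidden Layers for Classification: Equivalence with Trained Gaussian Networks and Optimal Exponents for Smooth Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the input dimension $d\ge2$. We give one frozen hidden layer of $O(s\log^{3d+5}(1/\varepsilon))$ cosine neurons that reproduces the decisions of every Gaussian radial network with $s$ neurons, widths at least $\varepsilon$ and outer weights of total size at most one. The decisions agree at every point of the unit cube where the radial network has absolute value at least $\varepsilon$. Reproducing its values would require $\Omega(1/\varepsilon)$ fixed features, even for $s=1$. For noise-free labels and inputs of bounded density, unregularized hinge loss minimization on such layers learns piecewise smooth decision boundaries at the minimax rate, up to logarithms. For nondegenerate $C^r$ boundaries with $r>1$, we also give an explicit layer of $N$ logistic neurons with boundary error $O(N^{-r/(d-1)})$, which is the optimal order.

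The paper has five parts. Appendix A describes the two models and states the results. Appendixes B and C contain the proofs for the cosine layer, and Appendix D treats the logistic layer. Appendix E gives lower bounds and states the limitations.

## Appendix A The equivalent models and the main results

Let $X=[0,1]^d$, and let $D=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be drawn independently from a distribution $\rho$ on $X\times\{\pm1\}$ with marginal $\rho_X$. The equivalent model of Yu, Han, Tang and Wu [1] fixes $N$ hidden neurons in advance, following [2]. On their span $\mathcal H$ it solves the convex problem

$$f_D\in\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m(1-y_if(x_i))_+ ,\tag{A1}$$

which has no margin penalty. We ask how many fixed neurons are needed to classify as well as a network whose hidden layer is trained.

The existing optimal rates for fixed layers concern function values. They give the error $N^{-r/d}$ for smoothness $r$ [2–6], and no $N$-dimensional space does better. On this basis [1] states the learning rate $(m/\log m)^{-r/(2r+d)}$ for a Sobolev target. For a $C^r$ decision boundary, trained deep networks reach the better exponent $r/(d-1)$ [7], and they learn at fast rates through nonconvex optimization [8, 9]. In regression with jumps along surfaces, they can provably outperform all linear estimators [10].

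A classifier only needs the sign of a function. We show that this freedom gives a fixed linear space the spatial adaptivity of a trained model.

We write $\mathcal R(f)=\rho\{y\ne\operatorname{sgn}f(x)\}$, with $\operatorname{sgn}0=1$, and $B(x,t)$ for the closed Euclidean ball in $\mathbb R^d$. For $r\ge1$ and $k=\lceil r\rceil-1$, the norm $\|g\|_{C^r}$ is the maximum of the supremum norms of $g,Dg,\dots,D^kg$ and the $(r-k)$-Hölder seminorm of $D^kg$. Derivatives are measured in operator norm. Thus $C^1$ means bounded and Lipschitz.

### Appendix A.1 A universal cosine layer

Given $\omega_1,\omega_2,\ldots\in[-\pi,\pi]^d$, define

$$\mathcal F_{n,L}=\operatorname{span}\{\cos(2^j\omega_\nu\cdot x-b):\ 1\le\nu\le n,\ 0\le j\le2L,\ b\in\{0,\pi/2\}\}.\tag{A2}$$

This is a layer of $N=2n(2L+1)$ neurons, consisting of Fourier features [11] at dyadic scales. We measure the difficulty of a classification task as follows.

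**Definition 1.** Let $A\subset X$ and $h:A\to\{\pm1\}$, and let $s,L$ be positive integers. The pair $(A,h)$ is *$(s,L)$-simple* if there is a nonempty set $Z\subset X$ of at most $s$ anchors with the following property. For each $x\in A$, put

$$\varrho(x)=\max\{2^{-L},\tfrac12\operatorname{dist}(x,Z)\}.$$

Then some polynomial $p_x$ of degree at most $L$ satisfies

$$|p_x|\le1\ \text{ on }B(x,\varrho(x)),\qquad h\,p_x\ge2^{-L}\ \text{ on }A\cap B(x,\varrho(x)).$$

The anchors mark the places where the task needs fine resolution. They can lie anywhere, and the hidden layer does not know them.

**Theorem 1.** There are constants $C,L_0$ depending only on $d$, and a sequence $(\omega_\nu)$, such that the following holds for all $s\ge1$, $L\ge L_0$ and $n\ge CsL^{3d+4}$. For every $(s,L)$-simple pair $(A,h)$, some $f\in\mathcal F_{n,L}$ satisfies

$$h(x)f(x)\ge1\qquad\text{for all }x\in A.$$

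Its outer weights have total absolute value at most $e^{CL^2}$. A sequence of independent uniform points of $[-\pi,\pi]^d$ has this property with probability at least $0.99$.

We fix one such sequence for all tasks. Then $O(sL^{3d+5})$ neurons suffice. The first consequence is an equivalence with networks whose centers, widths and outer weights are all free.

**Corollary 1.** Let $s\ge1$ and $0<\varepsilon\le1/2$. One layer (A2) with $N\le C_d\,s\log^{3d+5}(1/\varepsilon)$ has the following property. For every network

$$F(x)=\sum_{i=1}^sc_ie^{-\lambda_i|x-z_i|^2},\qquad z_i\in\mathbb R^d,\quad0\le\lambda_i\le\varepsilon^{-2},\quad\sum_i|c_i|\le1,\tag{A3}$$

its span contains an $f$ with $\operatorname{sgn}f=\operatorname{sgn}F$ on $\{x\in X:|F(x)|\ge\varepsilon\}$.

The closest earlier results known to us are random projections of kernel classifiers [12] and separation theorems for random networks [13]. Their widths grow polynomially in the inverse margin or in the inverse distance between the classes. Compared with them, Theorem 1 has polylogarithmic dependence, and one draw serves all tasks at once. The polylogarithmic dependence is what allows us to exploit higher smoothness of a boundary.

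To describe piecewise smooth boundaries, take $r\ge1$, functions $g_1,\dots,g_J$ with $\|g_k\|_{C^r(\mathbb R^d)}\le1$, and any $\Phi:\{\pm1\}^J\to\{\pm1\}$. Put

$$h=\Phi(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_J),\qquad\gamma=\min_k|g_k|.\tag{A4}$$

Let $A_0\subset X$ be a measurable set containing the inputs, and assume that for some $\kappa>0$,

$$\{x\in A_0:\gamma(x)\le t\}\ \text{ is covered by at most }C_0t^{-\kappa}\text{ balls of radius }t,\qquad0<t\le1.\tag{A5}$$

Thus $\kappa$ bounds the dimension of the part of the boundary that the data can see.

**Corollary 2.** Let $0<\delta\le1/2$. One layer (A2) with $N\le C\delta^{-\kappa}\log^{6d+10}(1/\delta)$ has the following property. For every task satisfying (A4) and (A5), its span contains an $f$ with $\operatorname{sgn}f=h$ on $\{x\in A_0:\gamma(x)\ge\delta^r\}$. Here $C$ depends only on $d,r,J,\kappa,C_0$.

For $r>1$ and $0<c_0\le1$, let

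$$\mathcal G(r,c_0)=\{g:\ \|g\|_{C^r(\mathbb R^d)}\le1,\ \ |g|+|\nabla g|\ge c_0\text{ on }\mathbb R^d\}.$$

If every $g_k$ lies in this class, then (A5) holds with $A_0=X$ and $\kappa=d-1$ (see Appendix D). The misclassified volume is then at most $N^{-r/(d-1)}$ up to logarithms. The boundary may have corners and several components.

The width need not be chosen in advance. Algorithm A1 selects it from the data.

> **Algorithm A1** Classification on the fixed cosine layer
>
> **Input:** the sample $D$ and an integer $L\ge L_0$. Set $n=1$.
>
> 1. Solve (A1) with $\mathcal H=\mathcal F_{n,L}$.
> 2. If the minimum is positive, double $n$ and return to step 1.
>
> **Output:** any minimizer $f_D$ at the first $n$ for which the minimum is zero.

**Theorem 2.** Let $0<\theta<1/3$, and suppose that $\rho_X(B(x,2^{-L}))\le\theta/m^2$ for all $x$. Let $(A,h)$ be any measurable $(s,L)$-simple pair, and put $\varepsilon_h=\rho\{x\notin A\text{ or }y\ne h(x)\}$. With confidence $1-3\theta$, Algorithm A1 stops and

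$$\mathcal R(f_D)\le C_d\,L^{3d+5}\log m\,\Big(\varepsilon_h+\frac{s+\log(1/\theta)}m\Big).$$

**Corollary 3.** Assume (A4), (A5), $\rho_X(A_0)=1$ and $y=h(x)$ almost surely. Assume also that, for some $\beta,\beta'>0$ and all $x$ and $t>0$,

$$\rho_X\{\gamma\le t\}\le C_0t^\beta,\qquad\rho_X(B(x,t))\le C_0t^{\beta'}.$$

Take $L=\lceil\log^3m\rceil$. For all large $m$, with confidence $1-3/m$,

$$\mathcal R(f_D)\le Cm^{-r\beta/(r\beta+\kappa)}\log^{9d+16}m,$$

where $C$ depends only on the constants in the assumptions.

The algorithm uses none of $r,\beta,\kappa$. For a bounded density and $g_k\in\mathcal G(r,c_0)$, we have $\beta=1$ and $\kappa=d-1$. This gives the minimax exponent $r/(r+d-1)$ of boundary estimation [14].

### Appendix A.2 An explicit logistic layer

For one smooth boundary we can remove the random draw and the logarithms in the approximation rate. Let $\sigma(t)=1/(1+e^{-t})$. As in [1], we use inner weights of unit length and the biases $b_k=-\frac12+\frac kl$, $1\le k\le l$. In place of about $l^{d-1}$ minimal energy directions, we use

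$$V_{l,q}=\{v\in\{0,\dots,l\}^d:\ \max_iv_i=l,\ \min_iv_i\le q\},\qquad l>q.$$

The space

$$\mathcal H_{l,q}=\operatorname{span}\{\sigma(v\cdot x/|v|-b_k):\ v\in V_{l,q},\ 1\le k\le l\}\tag{A6}$$

has $N\le d^2(q+1)(l+1)^{d-1}$ neurons.

**Theorem 3.** Let $r>1$. There are $q,C$ depending only on $d,r,c_0$ such that, for every $l>q$ and $g\in\mathcal G(r,c_0)$, some $f\in\mathcal H_{l,q}$ satisfies

$$|f-g|\le\tfrac12|g|+Cl^{-r}\qquad\text{on }X.\tag{A7}$$

In particular, the signs of $f$ and $g$ differ only within distance $O(N^{-r/(d-1)})$ of $\{g=0\}$.

Suppose also that $y=\operatorname{sgn}g(x)$ almost surely, that $\rho_X$ has a bounded density, and that $l\sim(m/\log m)^{1/(r+d-1)}$. Then, with confidence $1-\theta$, every solution of (A1) on $\mathcal H_{l,q}$ satisfies

$$\mathcal R(f_D)\le C'\Big(\frac m{\log m}\Big)^{-r/(r+d-1)}\log\frac4\theta .$$

The constant $C'$ also depends on the density bound.

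If the boundary is one graph over a known hyperplane, this exponent follows from approximation in $d-1$ variables. Theorem 3 requires no knowledge of the position, orientation or topology of the boundary.

## Appendix B Proof of Theorem 1

At each scale we construct a network that is accurate near the anchors and merely bounded elsewhere. We then add these networks with rapidly decreasing weights. Wherever a fine scale is inaccurate, a coarser scale has already decided the sign.

The weighting is the classical way to turn a decision list into a threshold function; see [18]. The other tools are the restricted isometry property of Fourier matrices [15] and Gaussian gridding [16]. A related use of Fourier samples for functions of unknown spectral support appears in [17].

In this appendix, $C$ depends only on $d$ and may change from line to line. We use a parameter $P$ satisfying

$$L\le P,\qquad8P^{3/2}\le2^L.\tag{B1}$$

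It is fixed at the end, and the constants in the lemmas do not depend on it. We write $\|f\|_*$ for the least total absolute value of outer weights representing $f$, so that $|f|\le\|f\|_*$.

We also use a standard coefficient bound. If a polynomial of degree at most $k$ is bounded by one on the unit ball, then the absolute values of its coefficients sum to at most $C^{k+1}$. This follows from Lagrange interpolation on a grid in an inscribed cube.

**Lemma 1.** Let the $\omega_\nu$ be independent and uniform, and let $\Gamma_L=\mathbb Z^d\cap[-4^{L+1},4^{L+1}]^d$. With probability at least $0.99$, the following holds for all $L\ge4$, all nonempty $T\subset\Gamma_L$ and all $n\ge C|T|L^4$. There is a linear map $u\mapsto a$ from $\mathbb C^T$ to $\mathbb C^n$ such that

$$\sum_{\nu\le n}a_\nu e^{i\omega_\nu\cdot z}=u(z)\quad(z\in T),\qquad\|a\|_1\le C^L\|u\|_\infty.$$

*Proof.* We use [15, Theorem 12.31] in the following form. Take $M$ functions that are orthonormal for a probability measure and bounded by one. Sample them at $n_S=\lceil CS\log^4M\rceil$ independent points, obtaining an $n_S\times M$ matrix $E$. With probability at least $1-M^{-\log^3M}$, we have $\|Ev\|_2^2\ge\frac12n_S\|v\|_2^2$ for all $v$ with at most $S$ nonzero entries.

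Apply this to the functions $\omega\mapsto e^{i\omega\cdot z}$, $z\in\Gamma_L$, for all $L\ge4$ and $S\le|\Gamma_L|$. The total failure probability is at most $\sum_{L\ge4}4^{-L}<0.01$.

Take $S=|T|$. The solution of least Euclidean norm using the first $n_S$ frequencies is linear in $u$ and has $\|a\|_2\le(2/n_S)^{1/2}\|u\|_2$. Hence

$$\|a\|_1\le\sqrt{2|\Gamma_L|}\,\|u\|_\infty\le C^L\|u\|_\infty.$$

Finally, $n_S\le C|T|L^4$. ∎

From now on, the sequence satisfies Lemma 1 and $n\ge CsP^{3d/2}L^4$. Fix an $(s,L)$-simple pair with anchors $Z$. For $0\le j\le L$, put

$$U_j=\{x\in X:\ \|x-z\|_\infty\le2^{2-j}\text{ for some }z\in Z\}.$$

The next lemma reproduces, on $U_j$, every function whose frequencies belong to scale $j$ or a coarser scale.

**Lemma 2.** Let $G(x)=\int\widehat G(\xi)e^{i\xi\cdot x}d\xi$ be real, with $\widehat G\in L^1$. For each $0\le j\le L$, some $f\in\mathcal F_{n,L}$ satisfies $\|f\|_*\le C^L\|\widehat G\|_1$ and

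$$\sup_{U_j}|f-G|\le C^Le^{-P}\|\widehat G\|_1+\int_{|\xi|>4P2^j}|\widehat G(\xi)|\,d\xi.$$

*Proof.* Choose an integer $t$ with $4P^{3/2}\le2^t<8P^{3/2}$, and let $K=2^{j+t}$. By (B1), $j+t\le2L$, so the frequencies $K\omega_\nu$ occur in (A2). Let

$$T=\{z\in\mathbb Z^d:\ \|z-Kx\|_\infty\le2P\text{ for some }x\in U_j\}.$$

Then $T\subset\Gamma_L$ and $|T|\le s(8\cdot2^t+4P+1)^d\le CsP^{3d/2}$.

Let $\varphi$ be the centered Gaussian density with covariance $PI$, and put $Qu(w)=\sum_{z\in\mathbb Z^d}u(z)\varphi(w-z)$. Write $e_\omega(w)=e^{i\omega\cdot w}$. For $\omega\in[-\pi,\pi]^d$, Poisson summation gives

$$Qe_\omega=\sum_{k\in\mathbb Z^d}e^{-P|\omega+2\pi k|^2/2}e_{\omega+2\pi k}=e^{-P|\omega|^2/2}e_\omega+O(e^{-P}),\tag{B2}$$

because $|\omega+2\pi k|\ge\pi|k|$. For $x\in U_j$, every $z\notin T$ has $|Kx-z|>2P$. Therefore

$$\sum_{z\notin T}\varphi(Kx-z)\le e^{-P}\sum_z(2\pi P)^{-d/2}e^{-|Kx-z|^2/(4P)}\le Ce^{-P}.\tag{B3}$$

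Now let $|\xi|\le4P2^j$, so that $|\xi/K|\le P^{-1/2}$. Apply Lemma 1 to the restriction of $e_{\xi/K}$ to $T$. This gives coefficients $a(\xi)$, continuous in $\xi$, with $\|a(\xi)\|_1\le C^L$.

The function $\sum_\nu a_\nu(\xi)e_{\omega_\nu}-e_{\xi/K}$ vanishes on $T$ and is bounded by $C^L$. Apply $Q$ to it and use (B2) and (B3). For $x\in U_j$, we obtain

$$\Big|\sum_\nu a_\nu(\xi)e^{-P|\omega_\nu|^2/2}e^{iK\omega_\nu\cdot x}-e^{-P|\xi/K|^2/2}e^{i\xi\cdot x}\Big|\le C^Le^{-P}.$$

Multiply the expression inside the absolute value by $e^{P|\xi/K|^2/2}\widehat G(\xi)$, noting that the exponential factor is at most $e^{1/2}$. Integrating over $|\xi|\le4P2^j$ and taking real parts proves the lemma. ∎

For $x\in A$, let $j(x)$ be the least $j\in\{0,\dots,L\}$ with $2^{-j}\le\varrho(x)$, and put $A_j=\{x\in A:j(x)=j\}$. If $j(x)\ge1$, then $\operatorname{dist}(x,Z)\le2\varrho(x)<2^{2-j(x)}$. Since also $U_0=X$, we have

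$$A_j\subset U_i\qquad\text{for all }i\le j.\tag{B4}$$

**Lemma 3.** There is a constant $C_1\ge2$ depending only on $d$ such that, with $W=C_1^L$, each $0\le j\le L$ admits an $f_j\in\mathcal F_{n,L}$ satisfying

$$\|f_j\|_*\le W,\qquad hf_j\ge-We^{-P}\ \text{on }A\cap U_j,\qquad hf_j\ge W^{-1}-We^{-P}\ \text{on }A_j.$$

*Proof.* Let $Y_j$ be a maximal $2^{-j}P^{-1/2}$-separated subset of $A_j$. By (B1), $|Y_j|\le C^L$. Define

$$G_j(x)=\sum_{c\in Y_j}p_c(x)\exp(-P4^j|x-c|^2).$$

In the variable $u=2^j(x-c)$, a summand has the form $\psi(u)=p(u)e^{-Pu\cdot u}$. Here $\deg p\le L$, and $|p|\le1$ on the unit ball because $2^{-j}\le\varrho(c)$. The coefficient bound gives

$$|\psi(u+iv)|\le C^L(1+|u|)^Le^{-P|u|^2+P|v|^2},\qquad u,v\in\mathbb R^d,\ |v|\le1.\tag{B5}$$

Fix $x\in A$. A summand with $|u|\le1$ has the sign $h(x)$. A summand with $|u|>1$ has size at most $C^Le^{(L-P)|u|^2}\le(eC)^Le^{-P}$. If $x\in A_j$, some $c\in Y_j$ has $|u|\le P^{-1/2}$, and its summand has size at least $2^{-L}/e$. Hence

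$$hG_j\ge-C^Le^{-P}\ \text{ on }A,\qquad hG_j\ge2^{-L}/e-C^Le^{-P}\ \text{ on }A_j.\tag{B6}$$

Since $P\ge L$, we have $\int(1+|u|)^Le^{-P|u|^2}du\le C^L$. Estimate $\widehat\psi$ by (B5), once directly and once after shifting the contour by $-i\xi/|\xi|$. This gives

$$|\widehat\psi(\xi)|\le C^L\min\{1,e^{P-|\xi|}\}.$$

Using $P\le2^L$, we get $\|\widehat\psi\|_1\le C^L$ and $\int_{|\xi|>4P}|\widehat\psi|\le C^Le^{-P}$. After rescaling and summing over $Y_j$,

$$\|\widehat G_j\|_1\le C^L,\qquad\int_{|\xi|>4P2^j}|\widehat G_j|\le C^Le^{-P}.$$

Lemma 2 gives $f_j$ with $\|f_j\|_*\le C^L$ and $|f_j-G_j|\le C^Le^{-P}$ on $U_j$. Combining this with (B4) and (B6) completes the proof. ∎

*Proof of Theorem 1.* Choose $P=C_2L^2$, with $C_2=C_2(d)\ge1$ so large that $e^P\ge2(4W^2)^{L+1}$ for every $L\ge1$. Then choose $L_0\ge4$ so that (B1) holds for $L\ge L_0$. The requirement on $n$ becomes $n\ge CsL^{3d+4}$.

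Put $\eta=1/(4W^2)$ and $f=\sum_{i=0}^L\eta^if_i$. Let $x\in A_j$. By (B4), the lower bounds of Lemma 3 apply at $x$ for all $i\le j$. For $i>j$, we use $|f_i(x)|\le W$. Therefore

$$h(x)f(x)\ge\frac{\eta^j}W-2We^{-P}-2W\eta^{j+1}=\frac{\eta^j}{2W}-2We^{-P}\ge\frac{\eta^L}{4W}.$$

Multiply $f$ by $4W\eta^{-L}$. The result satisfies $hf\ge1$ on $A$ and $\|f\|_*\le8W^2\eta^{-L}\le e^{P}$. ∎

## Appendix C Proofs of Theorem 2 and the corollaries

We first verify Definition 1 for the two classes of tasks. For radial networks we use local Taylor expansions away from the centers, as in the fast multipole method [19].

*Proof of Corollary 1.* Let $L=\max\{L_0,\lceil2\log_2(36/\varepsilon)\rceil\}$, $A=\{x\in X:|F(x)|\ge\varepsilon\}$ and $h=\operatorname{sgn}F$. Let $Z$ consist of the nearest points in $X$ to the centers. By convexity of $X$, we have $\operatorname{dist}(x,Z)\le|x-z_i|$ for all $x\in X$ and all $i$.

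Fix $x\in A$, a real unit vector $v$ and a complex number $t=a+ib$ with $|t|\le\sqrt2\varrho(x)$. Then

$$\operatorname{Re}\,[(x-z_i+tv)\cdot(x-z_i+tv)]=|x-z_i+av|^2-b^2.$$

If $\varrho(x)=\frac12\operatorname{dist}(x,Z)$, this is nonnegative, because $|a|+|b|\le2\varrho(x)\le|x-z_i|$. If $\varrho(x)=2^{-L}$, it is at least $-2\varepsilon^2$. In both cases, the entire extension of $F$ satisfies $|F(x+tv)|\le e^2$.

By Cauchy's estimate, the Taylor polynomial of degree $L$ at $x$ differs from $F$ on $B(x,\varrho(x))$ by at most

$$e^2\sum_{k>L}2^{-k/2}\le18\cdot2^{-L/2}\le\varepsilon/2.$$

Take $p_x$ to be half this polynomial. Then $|p_x|\le1$ on the ball, and $hp_x\ge\varepsilon/4\ge2^{-L}$ on its intersection with $A$. Thus $(A,h)$ is $(s,L)$-simple, and Theorem 1 applies. ∎

For corners we use Newman's products [20], in the way introduced by Beigel, Reingold and Spielman [21].

*Proof of Corollary 2.* Let $A=\{x\in A_0:\gamma(x)\ge\delta^r\}$, which we may assume nonempty. Take $L=\lceil C\log^2(1/\delta)\rceil$ with $C$ large. In particular, $L\ge L_0$ and $2^{-L}\le\delta^r/2$.

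For each dyadic $t\in(\delta/2,1]$, take the centers of a cover in (A5) and project them onto $X$. These points form a set $Z$ of size at most $C\delta^{-\kappa}$.

Fix $x\in A$, and let $t$ be the least of these dyadic numbers with $t\ge\gamma(x)$. Then $\operatorname{dist}(x,Z)\le t$. If $t>\delta$, minimality gives $t/2<\gamma(x)$, so $\varrho(x)<\gamma(x)$. Every $g_k$ is $1$-Lipschitz and therefore has constant sign on $B(x,\varrho(x))$. The constant polynomial $p_x=h(x)$ works.

If $t\le\delta$, then $\varrho(x)\le\delta/2$. Let $p_k$ be half the Taylor polynomial of $g_k$ at $x$ of degree $\lceil r\rceil-1$. The Taylor error on the ball is at most $\delta^r/2$. Hence $|p_k|\le1$ on the ball, and $p_k\operatorname{sgn}g_k\ge\delta^r/4$ on its intersection with $A$.

Put $I=\lceil\log_2(4\delta^{-r})\rceil$ and

$$R(u)=\prod_{i=0}^I(u+2^{-i})^{2J},\qquad p=\sum_{\tau\in\{\pm1\}^J}\Phi(\tau)\prod_{k=1}^JR(\tau_kp_k).$$

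For $2^{-I}\le u\le1$, every ratio $|u-2^{-i}|/(u+2^{-i})$ is at most one, and at least one of them is at most $1/3$. Thus

$$0\le R(-u)\le9^{-J}R(u),\qquad R(u)\ge2^{-JI(I+1)}.$$

At a point of $A$ in the ball, the term with $\tau_k=\operatorname{sgn}g_k$ has sign $h$. The other terms together are at most $(1+9^{-J})^J-1<1/2$ times as large. Consequently

$$hp\ge\tfrac12\,2^{-J^2I(I+1)}.$$

Also $0\le R\le e^{4J}$ on $[-1,1]$, so $|p|\le2^Je^{4J^2}$ on the ball, and $\deg p\le2J^2(I+1)r$. Dividing $p$ by $2^Je^{4J^2}$ gives an admissible $p_x$. Thus $(A,h)$ is $(|Z|,L)$-simple, and Theorem 1 applies. ∎

For the sample error we need two standard bounds. The first is the relative deviation inequality of Vapnik and Chervonenkis [22, Section 5.1].

**Lemma 4.** Let $\mathcal H$ be a fixed space of dimension at most $N$, and let $\mathcal R_D$ denote the empirical misclassification rate. With confidence $1-\theta$,

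$$\mathcal R(f)\le2\mathcal R_D(f)+C\,\frac{N\log m+\log(1/\theta)}m\qquad\text{for all }f\in\mathcal H,$$

where $C$ is an absolute constant.

The second is Chernoff's bound. With confidence $1-\theta$, the number of samples in a fixed set of probability $p$ is at most

$$2mp+\log(1/\theta).\tag{C1}$$

*Proof of Theorem 2.* By a union bound, with confidence $1-\theta$ all sample inputs are more than $2^{-L}$ apart. Let $E$ be the set of inputs $x_i$ with $x_i\notin A$ or $y_i\ne h(x_i)$. By (C1), with confidence $1-\theta$ we have $|E|\le2m\varepsilon_h+\log(1/\theta)$.

On these events, we claim that the labeled sample is $(s+|E|,L)$-simple with anchors $Z\cup E$. Let $\varrho'$ be the radius function of these anchors.

- If $\varrho'(x_i)=2^{-L}$, the ball contains no other sample input, so the constant $y_i$ works.
- Otherwise $\varrho'(x_i)=\frac12\operatorname{dist}(x_i,Z\cup E)>0$. The ball misses $E$, so $x_i\in A$. It is contained in $B(x_i,\varrho(x_i))$, so the original polynomial $p_{x_i}$ works.

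By Theorem 1, the algorithm stops with $N\le C(s+|E|)L^{3d+5}$ and $\mathcal R_D(f_D)=0$. Apply Lemma 4 to $\mathcal F_{n,L}$ for every dyadic $n$, with failure probability $\theta/(2n)$. These probabilities sum to $\theta$, and $\log(2n)\le N$. The stated bound follows. ∎

*Proof of Corollary 3.* Take $\delta=m^{-1/(r\beta+\kappa)}$ and $\theta=1/m$. An $(s,L)$-simple pair remains simple when $L$ increases. For large $m$, the proof of Corollary 2 therefore supplies an $(s,L)$-simple pair with

$$s\le C\delta^{-\kappa}=Cm\delta^{r\beta},\qquad\varepsilon_h\le C_0\delta^{r\beta}.$$

Also $C_02^{-L\beta'}\le m^{-3}$ for large $m$. Apply Theorem 2. ∎

## Appendix D Proof of Theorem 3

We replace $g$ by a function that has the same sign and is assembled from functions of $d-1$ variables. We then approximate each piece in $\mathcal H_{l,q}$. Constants in this appendix depend only on $d,r,c_0$ unless stated otherwise.

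Let $M=\{g=0\}$ and $X'=[-1,2]^d$. Write $x_{\hat i}$ for $x$ with its $i$th coordinate removed. We need two geometric facts.

**(G1)** If $x\in X$ and $|g(x)|\le c_0/2$, then $\operatorname{dist}(x,M\cap X')\le2|g(x)|/c_0$. Indeed, along a unit-speed curve of steepest descent, $|g|$ decreases at rate at least $c_0/2$ until the curve meets $M$. The curve has length at most one, so it stays in $X'$.

**(G2)** There is $\delta_0>0$ such that every axis-parallel cube $Q$ of side $\delta_0$ meeting $M\cap X'$ admits an index $i=i(Q)$ and a function $h_Q$ with

$$M\cap Q\subset\{x_i=h_Q(x_{\hat i})\},\qquad\|h_Q\|_{C^r(\mathbb R^{d-1})}\le C.$$

This is the implicit function theorem followed by a cutoff. The constants are uniform because $|\nabla g|\ge c_0$ on $M$ and $\nabla g$ has a uniform modulus of continuity.

These facts show that $\{x\in X:|g(x)|\le t\}$ is covered by $Ct^{1-d}$ balls of radius $t$ for $0<t\le1$. In particular,

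$$\operatorname{vol}\{x\in X:|g(x)|\le t\}\le Ct.\tag{D1}$$

**Lemma 5.** There is an integer $q_0$ such that every $g\in\mathcal G(r,c_0)$ admits a function

$$F(x)=\sum_{i=1}^d\sum_{j=0}^{q_0}x_i^j\,u_{ij}(x_{\hat i}),\qquad\|u_{ij}\|_{C^r(\mathbb R^{d-1})}\le C,$$

with $|F-g|\le|g|/2$ on $X$.

*Proof.* Fix finitely many smooth products $\chi_Q(x)=\prod_k\chi_{Q,k}(x_k)$ that sum to one on $X'$ and are supported in cubes $Q$ of side $\delta_0$. Keep those for which $Q$ meets $M\cap X'$. Let $\pi_Q$ replace the coordinate $x_i$, $i=i(Q)$, by $h_Q(x_{\hat i})$. Define

$$Tv=\sum_Q\chi_Q\cdot(v\circ\pi_Q).$$

Then $Tv=v$ on $M\cap X'$. Composition with $\pi_Q$ is uniformly bounded on both $C^1(\mathbb R^d)$ and $C^r(\mathbb R^d)$.

Fix a smooth $\zeta$ that equals one on $X'$ and is supported in $(-2,3)^d$. Define $\widetilde T$ by replacing each factor $\chi_{Q,i(Q)}$ by a polynomial that approximates it, together with its first $\lceil r\rceil$ derivatives, on $[-2,3]$. If the approximation is close enough, the operator

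$$Rv=\zeta\,(T-\widetilde T)v$$

has norm at most $1/2$ on both $C^1$ and $C^r$. The factors form a fixed finite family, so the polynomials can be chosen independently of $g$.

Let $\eta>0$. Since $r>1$, the class $\mathcal G(r,c_0)$ is precompact in $C^1([-2,3]^d)$. Hence we can choose $g_0$ from a fixed finite family of polynomials so that $v=\zeta(g_0-g)$ satisfies $\|v\|_{C^1}\le\eta$ and $\|v\|_{C^r}\le C_\eta$. Put

$$w=\sum_{k\ge0}R^kv,\qquad F=g_0-\widetilde Tw.$$

On $M\cap X'$, we have $\widetilde Tw=w-Rw=v=g_0$. Thus $F-g$ vanishes there.

On $X'$, we have $F-g=v-Tw+Rw$. Its $C^1$ norm is at most $C\eta$, with $C$ independent of $\eta$. Use (G1) and the Lipschitz bound where $|g|\le c_0/2$, and the supremum bound elsewhere. This gives

$$|F-g|\le2C\eta|g|/c_0\qquad\text{on }X.$$

Now fix $\eta=c_0/(4C)$.

Each summand of $\widetilde Tw$ is a polynomial in $x_i$ times a function of $x_{\hat i}$ with bounded $C^r$ norm. The polynomial $g_0$ is a sum of such terms, after its coefficient functions are cut off outside $[0,1]^{d-1}$. So $F$ has the required form on $X$. ∎

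The next lemma uses classical rational interpolation with prescribed poles [25].

**Lemma 6.** For all integers $k\ge0$ and $l\ge1$, some $\phi\in\operatorname{span}\{\sigma(t-b_i):1\le i\le l\}$ satisfies

$$|\phi(t)-t^k|\le C^{k+1}e^{-cl}\qquad\text{for }|t|\le\sqrt d.$$

Here $C,c>0$ depend only on $d$.

*Proof.* Put $z=e^{-t}$ and $a_i=e^{-b_i}$, so that $\sigma(t-b_i)=a_i/(z+a_i)$. The span consists of all quotients $p(z)/\prod_i(z+a_i)$ with $\deg p<l$. Let $\phi$ be the quotient that interpolates $(-\log z)^k$ at $a_1,\dots,a_l$.

Put $\Pi(z)=\prod_i\frac{z-a_i}{z+a_i}$. Hermite's formula gives

$$(-\log z)^k-\phi=\frac1{2\pi i}\oint\frac{\Pi(z)}{\Pi(w)}\,\frac{(-\log w)^k}{w-z}\,dw$$

for any circle in the right half-plane surrounding $[e^{-\sqrt d},e^{\sqrt d}]$.

On this interval, each factor of $\Pi$ has modulus at most some $\vartheta=\vartheta(d)<1$. Take the circle $|w-1|=\vartheta'|w+1|$. As $\vartheta'\uparrow1$, the ratio $|w-a|/|w+a|$ tends to one on this circle, uniformly for $a\in[e^{-1/2},e^{1/2}]$. Fix $\vartheta'$ so that the circle surrounds the interval and these ratios are at least $\sqrt\vartheta$. The integral is then at most $C^{k+1}\vartheta^{l/2}$. ∎

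**Lemma 7.** Let $q=q_0+\lceil r\rceil$ and $l>q$. If $\|u\|_{C^r(\mathbb R^{d-1})}\le1$ and $0\le j\le q_0$, then $x_i^ju(x_{\hat i})$ is within $Cl^{-r}$ of $\mathcal H_{l,q}$ in the uniform norm on $X$.

*Proof.* We may assume that $l$ is large. Let $e_1$ be the first basis vector of $\mathbb R^{d-1}$, and put

$$w^{(t)}=x_{\hat i}+(t/l)x_ie_1,\qquad t=0,\dots,q.$$

We first approximate polynomials in $w=w^{(t)}$. For $a_2,\dots,a_{d-1}\in\{0,1/l,\dots,1\}$, the linear form $w_1+\sum_{\nu\ge2}a_\nu w_\nu$ equals $v\cdot x/l$ for some $v\in V_{l,q}$. Since $|v|/l\le\sqrt d$, Lemma 6 approximates its $k$th power within $C^{k+1}e^{-cl}$.

Regard that power as a polynomial in the $a_\nu$. Its coefficients are positive integer multiples of all the monomials of degree $k$ in $w$. For $1\le k\le l$, extract a coefficient by Lagrange interpolation in each $a_\nu$, using $k+1$ grid nodes with spacing $\lfloor l/k\rfloor/l\ge1/(2k)$. In each variable, the weights have total absolute value at most

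$$\sum_{\nu=0}^k\frac{2^k(2k)^k}{\nu!\,(k-\nu)!}\le(8e)^k.$$

When $d=2$ or $k=0$, no extraction is needed. Thus every monomial of degree $k\le l$ in $w^{(t)}$ has uniform distance at most

$$C^{k+1}e^{-cl}\tag{D2}$$

from $\mathcal H_{l,q}$.

Next choose $\mu_0,\dots,\mu_q$ such that $\sum_t\mu_tt^k=j!\,\mathbf 1_{k=j}$ for $0\le k\le q$. For a continuous function $v$, let $I^jv$ be its $j$-fold integral from zero in the first variable, and set

$$\Delta v(x)=l^j\sum_{t=0}^q\mu_t\,(I^jv)(w^{(t)}).$$

The $j$th derivative of $\tau\mapsto(I^jv)(x_{\hat i}+\tau x_ie_1)$ is $x_i^jv(x_{\hat i}+\tau x_ie_1)$. Taylor expansion at zero, to degrees $j-1$ and $j+\lceil r\rceil-1$ respectively, gives on $X$

$$|\Delta v|\le C\sup_{[0,2]^{d-1}}|v|,\qquad|\Delta u-x_i^ju(x_{\hat i})|\le Cl^{-r}.\tag{D3}$$

Let $k=\lfloor c'l\rfloor$, with $c'>0$ small. By Jackson's theorem, some polynomial $p$ of degree at most $k$ is within $Ck^{-r}$ of $u$ on $[-2,2]^{d-1}$. By (D3), $\Delta p$ is within $Ck^{-r}$ of the target.

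The polynomial $I^jp$ has degree at most $k+q\le l$. By the coefficient bound of Appendix B, its coefficients have total absolute value at most $C^{k+1}$. By (D2), the distance from $\Delta p$ to $\mathcal H_{l,q}$ is at most $l^qC^{k+q+1}e^{-cl}$. This is exponentially small in $l$ once $c'$ is fixed small enough. ∎

*Proof of Theorem 3.* Lemmas 5 and 7 give (A7). Write $\varepsilon=Cl^{-r}$ for its last term. The signs of $f$ and $g$ agree where $|g|>2\varepsilon$. For large $l$, (G1) gives the statement on distance.

For the boundedly many remaining $l$, we enlarge the constants. If $M$ meets $X$, any bounded choice of $f$ works. Otherwise $g$ has constant sign on $X$, and we take one neuron with that sign.

If $y=\operatorname{sgn}g(x)$, then $yf\ge|g|/2-\varepsilon$, so

$$(1-yf/\varepsilon)_+\le2\cdot\mathbf 1_{\{|g|\le4\varepsilon\}}.$$

Since (A1) has no penalty, $f/\varepsilon$ is an admissible competitor at no extra cost. The hinge loss dominates the misclassification loss. Hence (D1) and (C1) give, with confidence $1-\theta/2$,

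$$\mathcal R_D(f_D)\le C'\big(l^{-r}+m^{-1}\log(2/\theta)\big).$$

Lemma 4 now yields, with confidence $1-\theta$,

$$\mathcal R(f_D)\le C'\Big(l^{-r}+\frac{l^{d-1}\log m+\log(2/\theta)}m\Big).$$

The choice of $l$ completes the proof. ∎

## Appendix E Optimality and limitations

### Appendix E.1 Smooth boundaries

The following bounds use the standard hypercube construction [14]. We include the proof because it applies to exactly the class considered here.

**Proposition 1.** Let $r>1$, and let $c_0$ be sufficiently small in terms of $d$ and $r$.

1. For every family of measurable classifiers of VC dimension at most $N$, there is $g\in\mathcal G(r,c_0)$ whose sign differs from every member on a subset of $X$ of volume at least $cN^{-r/(d-1)}$.
2. For uniform inputs and labels $\operatorname{sgn}g$, every learning algorithm has expected error at least $cm^{-r/(r+d-1)}$ for some $g\in\mathcal G(r,c_0)$.

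*Proof.* Let $0\le\psi\le1/4$ be smooth, supported in $(0,1)^{d-1}$ and equal to $1/4$ on $[1/4,3/4]^{d-1}$. For signs $\tau_\nu$ indexed by $\nu\in\{0,\dots,k-1\}^{d-1}$, put

$$g_\tau(x)=c\tanh\Big(\tfrac12-x_d+k^{-r}\sum_\nu\tau_\nu\psi(kx_{\hat d}-\nu)\Big).$$

For a small $c=c(d,r)$ and $c_0\le c$, these functions belong to $\mathcal G(r,c_0)$. There are $T=k^{d-1}$ disjoint translates $B_\nu$ of one box on which $\operatorname{sgn}g_\tau=\tau_\nu$. Their total volume is $2^{-d}k^{-r}$.

Suppose that every $\operatorname{sgn}g_\tau$ can be approximated within $1/16$ of this volume. Average over $\tau$ and over a common position in the boxes. We find $T$ points on which at least half of all sign vectors are within Hamming distance $T/8$ of a pattern of the family. Sauer's lemma then gives

$$2^{T-1}\le(eT/N)^N\,2^{0.55T}.$$

This fails when $T\ge CN$. Taking the least such $k$ proves the first claim.

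For the second claim, take $k=\lceil m^{1/(r+d-1)}\rceil$ and independent uniform signs. The sign $\tau_\nu$ affects labels only in a fixed box of volume at most $1/(2m)$. With probability at least $1/2$, this box contains no sample. The algorithm then errs at each point of $B_\nu$ with probability $1/2$. Summing over $\nu$ proves the claim. ∎

ReLU networks of bounded depth with $W$ trained weights have VC dimension $O(W\log W)$ [23]. On these boundary classes, training all their weights can therefore save at most logarithmic factors in size over the fixed layers.

### Appendix E.2 Radial networks

The next proposition shows that Corollary 1 has the right dependence on $s$. It also shows that the corollary fails for function values and for ReLU or threshold neurons.

**Proposition 2.** Let $\varepsilon\le1/8$ and $T=\lfloor1/(4\varepsilon)\rfloor$. Let $\mathcal H$ be spanned by $N$ fixed functions on $X$.

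1. If $\mathcal H$ has the property in Corollary 1 and $s\le T$, then $N\ge s$.
2. If $\mathcal H$ approximates every network (A3) with $s=1$ uniformly within $\varepsilon$, then $N\ge T$.
3. If the functions are ReLU or threshold neurons and $\mathcal H$ has the property in Corollary 1 with $s=2$, then $N\ge T-1$.

*Proof.* Place $T$ points with spacing $4\varepsilon$ on an edge of $X$. In each row of the matrix $(e^{-|z_i-z_j|^2/\varepsilon^2})$, the off-diagonal entries sum to less than $10^{-6}$.

With outer weights $\pm1/s$, the corresponding networks realize every sign pattern on $s$ of the points, with $|F|\ge\varepsilon$ there. This proves the first claim.

Perturbing each matrix entry by at most $\varepsilon$ leaves the matrix strictly diagonally dominant, and hence of rank $T$. This proves the second claim.

For the third claim, an edge of $X$ contains an open interval of length at least $1/(N+1)$ on which all the neurons are affine. Suppose that this length exceeds $4\varepsilon$, and let $z$ be the midpoint. The network $\frac12e^{-|x-z|^2/\varepsilon^2}-\frac14$ is at least $\varepsilon$ at $z$. It is at most $-\varepsilon$ at the two points of the interval at distance $2\varepsilon$ from $z$. No affine function has these signs. ∎

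### Appendix E.3 Limitations

The results are for fixed $d$. The logarithmic powers are large, the outer weights may be large, and we prove no iteration bound for the ADMM solver of [1]. The sequence in Theorem 1 comes from a random draw, and we do not have an explicit one. Corollary 1 concerns radial networks and makes no claim about arbitrary trained ridge or deep networks.

The minimax rates for the convex problem (A1) are proved for noise-free labels. Theorem 2 permits noise, but it controls the total error only up to a polylogarithmic factor.

If $|\mathbb E[y\mid x]|\ge\eta>0$, one can instead minimize the empirical misclassification rate on an $N$-dimensional space. By [24], the expected excess risk is then at most twice the approximation error plus $CN\log m/(\eta m)$. When the Bayes rule is $\operatorname{sgn}g$ with $g\in\mathcal G(r,c_0)$ and the density is bounded, (A7) and (D1) give the rate of Theorem 3 on the same logistic layer. That minimization problem is nonconvex.
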